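# Tree Two-Cover Facets and Their Separation for Network Design with Low-Connectivity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lifted two-cover inequalities of Grötschel, Monma, and Stoer are built on a partition of the nodes arranged as a star. We extend their facet theorem from stars to trees, for node types 0, 1, and 2. The hypotheses are a parity condition on the tree, a local matching condition, and connectivity conditions on the parts. The coefficients of the new facets can grow linearly with the number of nodes.

Two further results hold when all nodes have type 2. On complete graphs, every facet-defining zero-half cut of the cut formulation is of the new form or induces a cut or trivial facet. When all edges are tripled, this gives an exact list. On arbitrary graphs, the new inequalities and the original lifted two-cover inequalities (the $F$-partition inequalities) can both be separated in polynomial time over the cut relaxation.

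**Key words.** network design, two-edge-connectivity, facets, $F$-partition inequalities, zero-half cuts, separation

**AMS subject classifications.** 05C40, 90C27, 90C57

## 1. Introduction

A sparse communication network is cheap to build, but a single failure may disconnect it. A common compromise is to require two disjoint routes between important sites and one route between ordinary sites. Cutting plane methods for this problem need strong valid inequalities and a way to find violated ones. This paper addresses both needs for inequalities of two-cover type.

We use the model of [GMS]. Let $G=(V,E)$ be a loopless graph, possibly with parallel edges. Each node $v$ has a **type** $r_v\in\{0,1,2\}$, and at least two nodes have type 2. An edge set is **feasible** if it contains $\min\{r_u,r_v\}$ edge-disjoint paths between any two nodes $u,v$. The convex hull of the incidence vectors of feasible sets is $\mathrm{2ECON}(G;r)$. Requiring node-disjoint paths gives its subset $\mathrm{2NCON}(G;r)$.

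Write $\delta(S)$ for the cut induced by $S$, and put $r(S):=\max_{v\in S}r_v$ and $\operatorname{con}(S):=\min\{r(S),r(V\setminus S)\}$. Feasible sets correspond to the integral solutions of

$$
x(\delta(S))\ge \operatorname{con}(S)\quad(\emptyset\ne S\subsetneq V),\qquad 0\le x_e\le1\quad(e\in E). \tag{1.1}
$$

These inequalities, and the facets they define, are called **basic**. A graph is **hypomatchable** if deleting any one node leaves a graph with a perfect matching. Such a graph is connected, and it contains an odd cycle unless it is a single node. A single node counts as $k$-edge-connected for every $k$.

Grötschel, Monma, and Stoer [GMS, §7] defined a lifted two-cover inequality from a handle $H$, a partition $H_1,\dots,H_p$ of $H$, and an odd set $T\subseteq\delta(H)$ of teeth. Their Theorems 7.6 and 7.9 give facets, under connectivity assumptions, if the shrunk handle is hypomatchable and $p=|T|$, or complete and $p>|T|$. For $r\equiv2$ the class was also found by Mahjoub [M], and it is now usually called the class of $F$-partition inequalities. Together with (1.1) it describes the polytope of a Halin graph [BM].

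Further facets have been derived from traveling salesman inequalities [BH], [W]; see [VN] for the version in which edges may be repeated. The closest extension of the class itself is due to Mahjoub and Pesneau [MP]. Their generalized Steiner $F$-partition inequalities yield complete descriptions for graphs that generalize wheels, and they give necessary facet conditions. We claim no containment between their class and ours.

Partition inequalities can be separated in polynomial time when no node has type 0 [BBM], [KM1]. For $F$-partition inequalities, polynomial separation was known when the teeth are fixed [BBM] or the parts are single nodes [PR]. The general question is listed as open in [KM2], and we know of no later solution.

We prove the following results.

- Theorem 4.1 extends the sufficient facet conditions of [GMS] from stars to all trees that satisfy a parity condition, which we call branching. It assumes a local matching condition and three-edge-connected parts, with a weaker assumption for leaves of type 1. Even for stars, the matching condition is more general than the two alternatives in [GMS].
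- Theorem 4.6 shows that these inequalities also define facets of $\mathrm{2NCON}(K_n;r)$ if the leaf parts are single nodes, the other parts are large, and the teeth are disjoint.
- For $r\equiv2$ and complete graphs on at least four nodes, Theorem 5.2 shows that no other zero-half cut defines a nonbasic facet.
- For $r\equiv2$, any graph, and any point satisfying (1.1), Theorem 6.2 finds a most violated $F$-partition inequality, and a most violated inequality of the new class, in polynomial time.

Section 2 contains a decomposition lemma. The inequalities are introduced in §3. Sufficient facet conditions are given in §4, necessary ones in §5, and separation algorithms in §6.

## 2. Decomposition

Let $R$ be a tree. To distinguish it from $G$, we speak of its **vertices** and **links**. A vertex that is not a leaf is **inner**, and $N_a$ denotes the set of neighbors of $a$ in $R$.

Let $C$ be a loopless multigraph on the vertices of $R$. The **route** of an edge of $C$ is the path of $R$ between its ends. The **load** of a link is the number of routes that use it.

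The **torso** of $C$ at an inner vertex $a$ is obtained by shrinking each component of $R-a$ to its vertex in $N_a$ and deleting loops. The edges of the torso incident with $a$ are its **spokes**. The degree of $b\in N_a$ in the torso equals the load of $ab$. A **linear forest** is a disjoint union of paths, possibly including single vertices.

**Lemma 2.1.** *Suppose that $R$ has an inner vertex and that every load is 2 or 3.*

(a) *A torso is two-edge-connected if its edges other than spokes form a linear forest.*

(b) *If all torsos are two-edge-connected, then so is $C$.*

(c) *If $C$ is two-edge-connected, then each side of each link induces a connected subgraph of $C$.*

*Proof.* In (a), each path of the forest is closed by two spokes to a cycle through $a$. In (c), each component of a side sends at least two edges across the link, so there is only one component.

We prove (b) by induction on the number of inner vertices. If there is only one, $C$ is its own torso. Otherwise let $S$ and $\bar S$ be the sides of a link between two inner vertices. By induction, $C/S$ and $C/\bar S$ are two-edge-connected.

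Suppose that $|\delta_C(X)|\le1$ for a nonempty proper vertex set $X$. Then $X$ splits both $S$ and $\bar S$, and each of the four resulting parts has at least two leaving edges. Since $|\delta_C(S)|\le3$, some edge joins $S\cap X$ to $S\setminus X$. Likewise, some edge joins $\bar S\cap X$ to $\bar S\setminus X$. Both edges lie in $\delta_C(X)$, a contradiction. □

## 3. Tree two-cover inequalities

Let $R$ be a tree with $p\ge 1$ links. Assign to each vertex $a$ a **bag** $V_a\subseteq V$, so that the bags are disjoint and cover $V$. Bags may be empty.

The route of $e\in E$ is the path of $R$ between the bags containing its ends. Its number of links is the **length** $\ell(e)$. A link $f$ splits $V$ into two sides $S_f$ and $V\setminus S_f$, and $D_f:=\delta(S_f)$ consists of the edges whose routes use $f$. The load of $f$ in an edge set $C$ is $|C\cap D_f|$.

Let $Q$ be the set of edges of odd length. Thus $Q=\delta(H)$, where $H$ is the union of the bags in one color class of the bipartite graph $R$.

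**Definition 3.1.** The tree, the bags, and a set $T\subseteq Q$ of **teeth** form a **tree system** if $|T|$ is odd and each link $f$ satisfies one of the following conditions:

- both sides of $f$ contain a node of type 2;
- $f$ is incident with a leaf $b$ with $r(V_b)=1$, and $D_f\cap T=\emptyset$. Such a leaf is called **weak**.

The associated **tree two-cover inequality** is

$$
\sum_{e\notin T}\left\lceil\frac{\ell(e)}2\right\rceil x_e+\sum_{e\in T}\left\lfloor\frac{\ell(e)}2\right\rfloor x_e\ \ge\ p-\left\lfloor\frac{|T|}2\right\rfloor. \tag{3.2}
$$

We abbreviate it as $w^\top x\ge\omega$. The lifted two-cover inequalities of [GMS] arise when $R$ is a star with nonempty bags, $p\ge3$, $|T|\ge3$, and each link carries at most two teeth. The leaf bags are then $H_1,\dots,H_p$, and the central bag is $V\setminus H$.

Since $\sum_f x(D_f)=\sum_e\ell(e)x_e$, we have

$$
\sigma(x):=\sum_f\bigl(x(D_f)-2\bigr)+\sum_{e\in Q\setminus T}x_e+\sum_{e\in T}(1-x_e)=2(w^\top x-\omega)+1. \tag{3.3}
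$$

Hence (3.2) is equivalent to $\sigma(x)\ge1$. An edge set is **tight** if its incidence vector has $\sigma=1$.

**Theorem 3.4.** *Inequality (3.2) is valid for $\mathrm{2ECON}(G;r)$ and $\mathrm{2NCON}(G;r)$.*

*Proof.* Let $C$ be feasible, and let $K$ be its two-edge-connected component containing the nodes of type 2. Let $j$ be the number of weak leaves whose bags miss $K$. All other links have load at least 2 in $K$, so $2w(K)\ge2(p-j)-|T|$. By integrality, $w(K)\ge\omega-j$.

Shrink $K$ to a root, and take a spanning arborescence of its component in $C$. Each of the $j$ bags contains a node of type 1 and is therefore entered by an arc. These $j$ arcs are distinct edges outside $K\cup T$, and they have positive length. Hence $w(C)\ge w(K)+j\ge\omega$. □

For an inner vertex $a$ and $b\in N_a$, the **branch** of $b$ at $a$ consists of the link $ab$ and the component of $R-a$ containing $b$. We call $b$ an **odd** neighbor of $a$ if this branch contains the routes of an odd number of teeth, and an **even** neighbor otherwise. Let $O_a$ be the set of odd neighbors.

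**Definition 3.5.** A tree system is **branching** if

- all bags are nonempty and $R$ has an inner vertex;
- the route of each tooth is a single link incident with a leaf, and different teeth have different routes;
- $|O_a|\ge3$ for every inner vertex $a$.

Under the second condition, $|O_a|$ is always odd, because $|T|$ is odd.

## 4. Facets for 2ECON and 2NCON

Let $\hat G$ be the graph obtained from $G$ by shrinking each bag $V_a$ to the vertex $a$. Let $E_0$ be the set of edges inside bags. The following is our main result.

**Theorem 4.1.** *Consider a branching tree system such that*

(a) *for every inner vertex $a$, the graph $\hat G[O_a]$ is hypomatchable, and every even neighbor of $a$ is adjacent in $\hat G$ to all other vertices of $N_a$;*

(b) *$G[V_a]$ is two-edge-connected if $a$ is a weak leaf, and three-edge-connected otherwise.*

*Then $\mathrm{2ECON}(G;r)$ is full-dimensional, and (3.2) defines a nonbasic facet of it.*

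We assemble tight solutions from local pieces. For an inner vertex $a$, put $\beta_a(b):=1$ for odd neighbors $b$ and $\beta_a(b):=2$ for even neighbors. Since $|T|$ is odd,

$$
\begin{aligned}
\beta_a(b)+\beta_b(a)&=3 &&\text{if $b$ is inner},\\
\beta_a(b)+|T\cap D_{ab}|&=2&&\text{if $b$ is a leaf}.
\end{aligned}\tag{4.2}
$$

For $b\in N_a$, an **$(a,b)$-pattern** is constructed as follows. Choose $h\in O_a$, with $h=b$ if $b$ is odd. Take a perfect matching of $\hat G[O_a\setminus\{h\}]$, which is nonempty because $|O_a|\ge3$. Replace one of its edges by a path with the same ends whose interior consists of all even neighbors other than $b$. If $b$ is even, add an edge $bh$.

The result is a linear forest on $N_a$. It has degree $\beta_a(b)-1$ at $b$ and degree $\beta_a(u)$ at every other vertex $u$. Its number of edges, $k_a$, therefore depends only on $a$.

The component of $b$ is $\{b,h\}$. Thus any prescribed $b'\ne b$ can be kept outside this component. If $b'$ is even, we may also **omit** it from the path, leaving it isolated and the other degrees unchanged.

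**Lemma 4.3.** *Consider a branching system satisfying (a). For every edge $e\notin T$ of $\hat G$, there is a tight two-edge-connected spanning subgraph $C_e$ of $\hat G$ that consists of $e$, the teeth, and edges of length two. All its loads are 2 or 3.*

*Proof.* Let $v_0,\dots,v_k$ be the route of $e$, and put $f_i:=v_{i-1}v_i$. Choose one pattern at each inner vertex $a$ by the following rules.

1. If $a$ is off the route, take an $(a,b)$-pattern, where $b$ is the neighbor in the direction of the route.
2. If $a$ is an end of the route, take an $(a,b)$-pattern, where $b$ is its neighbor on the route.
3. If $a$ is interior to the route, let $ab$ and $ab'$ be its route links of odd and even index, respectively. Take an $(a,b)$-pattern with $b'$ outside the component of $b$. Omit $b'$ if it is an even neighbor and $ab'\ne f_k$.

Let $C_e$ consist of these patterns, $T$, and $e$.

By (4.2), each link off the route has load 2. A link $f_i$ with $i$ odd receives one unit from the patterns and teeth, again by (4.2), and one unit from $e$. If $i<k$ is even, both ends of $f_i$ are inner, and exactly one is an odd neighbor of the other. So $f_i$ receives one unit from the patterns and one from $e$. If $k$ is even, $f_k$ has load 3.

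Thus for odd $k$ all loads are 2 and $C_e\cap Q=T\cup\{e\}$. For even $k$ exactly one load is 3 and $C_e\cap Q=T$. In both cases $C_e$ is tight by (3.3).

It remains to check the torsos. In cases 1 and 2, the edges other than spokes are those of the pattern. In case 3 there is also $e$, which joins $b$ to $b'$. If $ab'\ne f_k$, these two vertices have degree at most one in the pattern and lie in different components. In all these cases Lemma 2.1(a) applies.

The remaining torso occurs at $a=v_{k-1}$ for even $k$. By its degrees, it has one spoke at each odd neighbor and no other spokes. Each path of the pattern not containing $b$ is closed by two spokes to a cycle through $a$. The component of $b$, its spoke, and $e$ form a path from $a$ to a vertex of one of these cycles. This torso is therefore two-edge-connected as well, and Lemma 2.1(b) completes the proof. □

*Proof of Theorem 4.1.* Let $c^\top x=\gamma$ hold for all tight feasible sets. We show that $(c,\gamma)$ is a multiple of $(w,\omega)$.

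*Edges inside bags.* Let $C$ be a tight two-edge-connected spanning subgraph of $\hat G$. Its loads are 2 or 3 by (3.3). By (b), the set $C\cup E_0$ is two-edge-connected. It remains so after deletion of an edge of $E_0$, unless that edge lies in the bag of a weak leaf.

In the latter case the bag remains connected, so any bridges lie inside it. By Lemma 2.1(c), the nodes outside the bag induce a connected subgraph, and they include all nodes of type 2. So the set is still feasible. It follows that $c=0$ on $E_0$ and that $c(C)=\gamma$.

*Edges of length two.* Each such edge lies in $\hat G[N_a]$ for a unique inner vertex $a$. For $e=bb'$ in this graph, the construction with route $b,a,b'$ gives

$$C_e=B\cup M\cup\{e\}.$$

Here $M$ is any $(a,b)$-pattern with $b'$ outside the component of $b$. The set $B$ consists of the teeth and of patterns directed toward $a$ at the other inner vertices, and it can be fixed independently of $e$.

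If $b$ is odd, a single $M$ serves all edges of $\hat G[N_a]$ at $b$, so $c$ is constant on these edges. Since $\hat G[O_a]$ is connected, $c$ has a common value $\lambda_a$ on all edges of $\hat G[N_a]$ meeting $O_a$. If $b$ and $b'$ are even, a single $M$ serves both $bb'$ and an edge $bh'$ with $h'\in O_a\setminus\{h\}$. Hence $c=\lambda_a$ throughout $\hat G[N_a]$.

*Teeth.* Let $t$ be the tooth on a link $ab'$, where $b'$ is a leaf. Choose an edge $e=bb'$ of $\hat G[O_a]$. Then $M\cup\{e\}$ is a linear forest. All loads in $C_e\setminus\{t\}$ are 2, so this set is tight, and it is two-edge-connected by Lemma 2.1. Thus $c_t=0$.

*Conclusion.* For every inner vertex $a$ we now have
$$\gamma=\lambda_a+\sum_{a'\text{ inner}}k_{a'}\lambda_{a'}.$$
So all $\lambda_a$ have the same value $\lambda$. Hence $c-\lambda w$ vanishes on $E_0$, on $T$, and on edges of length two. Evaluating it on $C_e$ for an edge $e$ of length two gives $\gamma=\lambda\omega$. Evaluating it on $C_e$ for any remaining edge gives $c_e=\lambda w_e$. The face therefore has dimension $|E|-1$.

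Finally, $\hat G[O_a]$ contains an odd cycle, all of whose edges have coefficient 1. The solution used above for a tooth at $a$ misses one of these edges, and adding that edge gives a feasible set that is not tight. So the polytope is full-dimensional and the face is a facet. Since the bags are connected and $w=0$ inside them, the odd cycle also shows that the support of $w$ is neither a cut nor a single edge. The facet is therefore nonbasic. □

*Example 4.4.* Let the inner vertices form a path $a_1,\dots,a_q$. Attach three leaves to $a_1$ and two to every other $a_i$. Use singleton bags in $K_{3q+1}$, let $r\equiv2$, and put a tooth on every leaf link. Each inner vertex has three odd neighbors. We obtain a facet with right-hand side $2q$ whose coefficients take all values $0,1,\dots,\lceil(q+1)/2\rceil$. By comparison, the classes studied in [GMS] have coefficients at most 2.

For $q\ge2$ this facet does not restrict to a comb or clique tree facet of the traveling salesman polytope. Indeed, a Hamiltonian cycle meets the cut $Q$ in an even number of edges. By (3.3), a tight one therefore satisfies the subtour equation $x(D_{a_1a_2})=2$.

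*Remark 4.5.* For a central bag without nodes of type 2, [GMS, Theorem 7.9(a)] asks only for two-edge-connectivity. This is not sufficient, which explains our condition (b).

Let the handle consist of the triangles $h_1h_2h_3$ and $h_3h_4h_5$, with singleton parts of type 2. Let the central bag be a cycle $u_1\cdots u_5$ of type 1 nodes, and add the teeth $h_iu_i$. This graph is three-edge-connected, and the inequality requires three handle edges.

A feasible set avoiding $u_5u_1$ needs two edges of the first triangle, as the cuts of $\{h_2\}$, $\{h_1,u_1\}$, and $\{h_1,h_2,u_1,u_2\}$ show. By symmetry it also needs two edges of the second. So the face lies in the hyperplane $x_{u_5u_1}=1$ and is not a facet.

The construction also works for node-connectivity when the inner bags are large enough.

**Theorem 4.6.** *Consider a branching system in $K_n$. Suppose that all leaf bags are singletons, all inner bags have at least $p+1$ nodes, and the teeth are pairwise disjoint. Then (3.2) defines a facet of $\mathrm{2NCON}(K_n;r)$.*

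*Proof.* Let $c^\top x=\gamma$ hold on the face. Choose a set $A$ consisting of one edge for each pair of bags at distance two in $R$, so that no two edges of $A\cup T$ meet in a node of an inner bag. This uses at most $p$ nodes of each inner bag.

Let $C\subseteq A\cup T$ be two-edge-connected and spanning in $\hat G$, with loads at most 3. Then $C\cup E_0$ is two-node-connected, even after one edge of $E_0$ is deleted. Indeed, deleting a leaf is covered by Lemma 2.1(c). Deleting a node of an inner bag removes at most one edge of $C$ and leaves the bag connected, since $p+1\ge4$.

The proof of Theorem 4.1 now gives $c=\lambda w$ on $A\cup T\cup E_0$. The factor $\lambda=\gamma/\omega$ is independent of $A$.

Given $e\notin T\cup E_0$, choose $A$ to avoid those ends of $e$ that lie in inner bags, and construct $C_e\subseteq A\cup T\cup\{e\}$. The only new case is the deletion of a node of an inner bag $V_a$ that is shared by $e$ and a tooth $t$. Let $ab'$ be the route of $t$, and let $b$ be the neighbor of $a$ on the route of $e$. Then $b\ne b'$, since otherwise $e$ and $t$ would be parallel.

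In rule 2, choose the pattern with $b'$ outside the component of $b$. This can be done independently at both ends of $e$. Then $e$ and $t$ are spokes of different paths, so the torso at $a$ stays connected without them. By Lemma 2.1(c), $C_e\setminus\{e,t\}$ is connected as well.

Hence $C_e\cup E_0$ is two-node-connected, and $c_e=\lambda w_e$. A feasible set that is not tight is obtained as before. □

## 5. Zero-half inequalities

In this section $r\equiv2$. Take a family of inequalities of the forms $x(\delta(S))\ge2$, $x_e\ge0$, and $-x_e\ge-1$, with repetitions allowed. Suppose that their sum has even coefficients and an odd right-hand side. Dividing by two and rounding up gives a **zero-half cut** [CF].

This cut is equivalent to $\tau(x)\ge1$, where $\tau$ is the sum of the slacks of the chosen inequalities. By (3.3), every tree two-cover inequality is a zero-half cut. Standard uncrossing gives a converse. Call a tree system **reduced** if all bags are nonempty, no link is used by two teeth, and $|T|\ge3$.

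**Lemma 5.1.** *The slack sum $\tau$ of a zero-half cut can be written as $\tau_0$ plus a nonnegative combination of slacks of basic inequalities. Here $\tau_0$ is either the constant 1 or the function $\sigma$ of a reduced tree system. Such a $\tau_0$ can be found in time polynomial in the sizes of $G$ and the given family.*

*Proof.* If both bounds of some edge occur, take $\tau_0=1$. Otherwise discard repeated bounds in pairs. Now an edge has a bound in the family exactly when it lies in an odd number of the chosen cuts. The set $T$ of edges with an upper bound has odd cardinality.

Represent each cut by its side avoiding a fixed node. While two sides intersect and neither contains the other, replace them by their intersection and union. This lowers coefficients by nonnegative even numbers. It also increases the sum of the squared sizes of the sides, so it ends after polynomially many steps.

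The resulting family is laminar. Form its inclusion tree, with $V$ as root and equal sets arranged in a chain, and put each node in the bag of the lowest set containing it. This is a tree system with teeth $T$. Apply the following operations as long as possible.

1. If three teeth use a link $f$, their three terms in (3.3) and $x(D_f)-2$ add up to 1 plus a sum of variables. Take $\tau_0=1$.
2. If exactly two teeth use $f$, the corresponding terms add up to $x(D_f\setminus T)$. Contract $f$, merge its two bags, and remove these two edges from $T$. Every odd-length nontooth of the new system lies in $Q\setminus T$ or in $D_f\setminus T$. Hence $\sigma$ decreases by a nonnegative combination of variables.
3. If a bag $V_a$ is empty, every route uses zero or two links at $a$. Contract all these links. This preserves $Q$ and removes only cut slacks from $\sigma$.
4. If $T=\{t\}$, then $x(Q\setminus\{t\})+1-x_t=1+(x(Q)-2)+2(1-x_t)$. Since $Q$ is a cut, take $\tau_0=1$.

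Each operation either ends the procedure or reduces the number of links. □

**Theorem 5.2.** *Let $r\equiv2$ and $|V|\ge4$, and let every two nodes of $G$ be adjacent. Every zero-half cut that defines a nonbasic facet of $\mathrm{2ECON}(G;r)$ is the inequality (3.2) of a branching system.*

*Proof.* The polytope is full-dimensional, since $E$ and all sets $E\setminus\{e\}$ are feasible. So no basic inequality holds with equality throughout a nonbasic facet. By Lemma 5.1, the given cut is the inequality of a reduced system.

For a tight feasible set, one term of (3.3) is 1 and the others are 0. Each term equals 1 for some such set, as the facet is nonbasic. In particular:

(i) for each $e\in Q\setminus T$, there is a feasible $C$ with $C\cap Q=T\cup\{e\}$ and all loads 2;

(ii) for each link $f$, there is a feasible $C$ with $C\cap Q=T$, load 3 on $f$, and all other loads 2.

*No tooth uses a link between two inner vertices.* Suppose that a tooth $t$ uses such a link $ab$. Let $R'$ be the component of $R-ab$ containing $a$. Let $\ell'(e)$ count the links of $R'$ on the route of $e$, and let $m$ be the number of teeth routed entirely in $R'$.

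If $e\in D_{ab}\cap(Q\setminus T)$, the set in (i) meets $D_{ab}$ exactly in $\{e,t\}$. Summing its loads over $R'$ gives

$$\ell'(e)+\ell'(t)+m\equiv0\pmod 2. \tag{5.3}$$

Take any $a'\in N_a\setminus\{b\}$ and $b'\in N_b\setminus\{a\}$. There are edges with routes $ab$ and $a'abb'$, and their values of $\ell'$ are 0 and 1. By (5.3), one of them is a tooth, necessarily $t$. Applying (5.3) to the other shows that $m$ is odd.

Suppose first that the route of $t$ is $a'abb'$. As $a'$ was arbitrary, $a$ has degree two. Moreover, $a'$ is a leaf, since otherwise the same argument would make $a'a$ the middle link of this route. So $R'$ is a single link, which is used by $t$. This gives $m=0$, a contradiction.

Suppose next that the route of $t$ is $ab$. Each component of $R-ab$ then carries an odd number of teeth. Form a tree system on $R'$ with its $m$ teeth, adding all nodes on the other side to $V_a$. Form a second system symmetrically.

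The two valid inequalities $w_i^\top x\ge\omega_i$ satisfy $\omega_1+\omega_2=\omega$ and $w_1+w_2\le w$. For nonteeth crossing $ab$, the latter follows from
$$\lceil i/2\rceil+\lceil j/2\rceil\le\lceil(i+j+1)/2\rceil,$$
and on all other edges equality holds.

Thus $w_1^\top x=\omega_1$ on the facet, so $w_1$ is a multiple of $w$. But edges from $V_{a'}$ to $V_b$ and from $V_a$ to $V_{b'}$ both have coefficient 1 in $w$, while their coefficients in $w_1$ are 1 and 0. This is a contradiction.

It follows that the teeth lie on distinct leaf links. Since $|T|\ge3$, the tree has an inner vertex.

*Each inner vertex has at least three odd neighbors.* Otherwise some inner vertex $a$ has a unique odd neighbor $b$. Given $C$ and $u\in N_a$, let $n_u$ count the even-length edges of $C$ that have an odd number of links in the branch of $u$. Each such edge uses $au$, passes through $a$, and is counted for exactly one other neighbor. Let $Y$ be the union of the bags in those components of $R-a$ for which $n_u>0$.

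If $b$ is a leaf, take $C$ from (ii) for the link $ab$. Then $n_b=2$. Summing loads over any other branch shows that $n_u$ is even, so $n_u\in\{0,2\}$. Hence the tooth on $ab$ is the only edge of $C$ leaving $Y$.

If $b$ is inner, choose $u_0\in N_a\setminus\{b\}$ and $b'\in N_b\setminus\{a\}$. Take $C$ from (i) for an edge with route $u_0abb'$. Summing loads over the branches gives $n_{u_0}=n_b=1$, and $n_u\in\{0,2\}$ for all other $u$. Hence no edge of $C$ leaves $Y$.

In both cases $\emptyset\ne Y\subseteq V\setminus V_a$, which contradicts feasibility. □

Together with Theorem 4.1, this gives an exact classification.

**Corollary 5.4.** *Let $r\equiv2$ and $|V|\ge4$, and let every two nodes be joined by at least three edges. The zero-half cuts defining nonbasic facets of $\mathrm{2ECON}(G;r)$ are precisely the inequalities of branching tree systems.*

For the simple graph $K_n$, branching is still necessary, and it is sufficient if no bag has exactly two or three nodes. We do not classify the systems with such bags.

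## 6. Separation

We again assume $r\equiv2$. Two published results about rational set functions given by oracles are needed.

**Dilworth truncation** [S, Chapters 48–49]. Let $s$ be defined on the nonempty subsets of a finite set. Suppose that $s(A)+s(B)\ge s(A\cap B)+s(A\cup B)$ whenever $A\cap B\ne\emptyset$. Let $\check s(A)$ be the minimum of $\sum_i s(A_i)$ over all partitions of $A$ into nonempty sets, with $\check s(\emptyset)=0$. Then $\check s$ is submodular. Its values and minimizing partitions can be computed in polynomial time.

**Odd minimization** [GLS, §10.4], [GR]. Given a subset $Z$ of the ground set, a submodular function can be minimized in polynomial time over the sets $X$ for which $|X\cap Z|$ is odd.

Fix a rational point $x$ satisfying (1.1). For $T\subseteq\delta(H)$, put
$$\pi(H,T):=x(\delta(H)\setminus T)+\sum_{e\in T}(1-x_e).$$
The next lemma uses the edge subdivision of Padberg and Rao [PR].

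**Lemma 6.1.** *Let $g$ be a nonnegative submodular function on the subsets of $U\subseteq V$, given by an oracle. Consider all pairs $(H,T)$ with $H\subseteq U$, $T\subseteq\delta(H)$, and $|T|$ odd. In polynomial time one can decide whether $g(H)+\pi(H,T)<1$ for some pair and, if so, find a minimizing pair.*

*Proof.* Subdivide each edge $e$. Color one half red and give it weight $1-x_e$; give the other half weight $x_e$. Let $Z$ be the set of nodes of odd red degree. The cut of a set $X$ contains an odd number of red halves exactly when $|X\cap Z|$ is odd.

For sets $X$ consisting of nodes of $U$ and subdivision nodes, let $\phi(X)$ be $g(X\cap V)$ plus the weight of the cut of $X$. This function is submodular.

Each pair $(H,T)$ yields a set $X$ with $|X\cap Z|$ odd and $\phi(X)=g(H)+\pi(H,T)$. To obtain it, put $X\cap V=H$ and place the subdivision nodes so that only edges of $\delta(H)$ are cut, in their red half exactly when they belong to $T$.

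Conversely, if $|X\cap Z|$ is odd and $\phi(X)<1$, then no edge has both halves cut, so $X$ arises in this way. Odd minimization now proves the lemma. □

**Theorem 6.2.** *Let $G$ be any graph, let $r\equiv2$, and let $x$ be a rational point satisfying (1.1). For each of the following classes, one can find a most violated member, or determine that none is violated, in polynomial time:*

(a) *the lifted two-cover ($F$-partition) inequalities;*

(b) *the tree two-cover inequalities.*

*Proof.* By (3.3), we must minimize $\sigma(x)$ whenever its minimum is less than 1. Put $s(S):=x(\delta(S))-2$ for nonempty proper subsets $S$ of $V$. This function is nonnegative. For each $v\in V$, its truncation $\check s$ is submodular on the subsets of $V\setminus\{v\}$.

(a) Apply Lemma 6.1 with $g=\check s$ and $U=V\setminus\{v\}$, for every $v$. This minimizes $\sigma(x)$ over all star systems with nonempty bags, provided the minimum is less than 1.

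Apply the four operations in the proof of Lemma 5.1 to a minimizer. They do not increase $\sigma(x)$, so the outcome $\tau_0=1$ is impossible. Only operation 2 can occur, and it preserves stars with nonempty bags. The result has $p\ge|T|\ge3$ and at most one tooth per leaf. It is a most violated lifted two-cover inequality.

(b) We truncate a second time, following the bi-truncation construction for crossing submodular functions (see [FT]). Put $s'(A):=\check s(V\setminus A)$ for $A\ne\emptyset$. If $v\in A\cap B$, the complements of $A$ and $B$ lie in $V\setminus\{v\}$. So $s'$ is submodular on intersecting pairs.

Let $g$ be the Dilworth truncation of $s'$. It is nonnegative, submodular, and computable in polynomial time. Moreover,
$$g(\emptyset)=g(V)=0,\qquad g(S)\le s'(S)\le s(V\setminus S)=s(S)\quad(\emptyset\ne S\subsetneq V).$$

Consider any tree system. Color $R$ properly black and white, and let $H$ be the union of the black bags. For each link $f$, choose as $S_f$ the side of its black end. Moving along a link from white to black increases the number of chosen sides containing the current vertex by exactly one. Therefore, in terms of incidence vectors,
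$$\sum_f\chi^{S_f}=\chi^H+k\chi^V$$
for some integer $k\ge0$.

Repeatedly replace two incomparable sets by their intersection and union. This turns the sets $S_f$ into a chain, which must consist of $H$ and copies of $\emptyset$ and $V$. By submodularity,
$$g(H)\le\sum_f g(S_f)\le\sum_f s(S_f).$$
Since $Q=\delta(H)$, we obtain

$$g(H)+\pi(H,T)\le\sigma(x). \tag{6.3}$$

Apply Lemma 6.1 to $g$ with $U=V$. If no pair has value less than 1, then no tree inequality is violated, by (6.3).

Otherwise take a minimizing pair $(H,T)$. The two truncations provide a partition $\{A_i\}$ of $H$ and partitions $\{S_{ij}\}_j$ of the sets $V\setminus A_i$, with $g(H)=\sum_{i,j}s(S_{ij})$. There are at most $|V|^2$ sets $S_{ij}$. Modulo 2, their incidence vectors add up to $\chi^H$ or $\chi^{V\setminus H}$. So an edge lies in an odd number of their cuts exactly when it belongs to $\delta(H)$.

Thus $g(H)+\pi(H,T)$ is the value at $x$ of the slack sum of an explicit zero-half cut. As this value is less than 1, Lemma 5.1 produces a tree system whose value $\sigma(x)$ is no larger. By (6.3), that system is optimal. □

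The inequalities (1.1) can be separated by a minimum cut computation. By Lemma 5.1, they and the tree inequalities imply all zero-half cuts. The equivalence of separation and optimization [GLS] therefore gives our last result.

**Corollary 6.4.** *For $r\equiv2$ and any graph, a linear function can be optimized in polynomial time over (1.1) together with all $F$-partition inequalities. The same holds for (1.1) together with all its zero-half cuts.*

These algorithms use the assumption $r\equiv2$. For arbitrary node types, separation of lifted two-cover inequalities is NP-hard, as reported in [GMS, §1].

## References

[BBM] M. Baïou, F. Barahona, and A. R. Mahjoub, *Separation of partition inequalities*, Math. Oper. Res., 25 (2000), pp. 243–254.

[BH] S. C. Boyd and T. Hao, *An integer polytope related to the design of survivable communication networks*, SIAM J. Discrete Math., 6 (1993), pp. 612–630.

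[BM] F. Barahona and A. R. Mahjoub, *On two-connected subgraph polytopes*, Discrete Math., 147 (1995), pp. 19–34.

[CF] A. Caprara and M. Fischetti, *$\{0,\frac12\}$-Chvátal–Gomory cuts*, Math. Programming, 74 (1996), pp. 221–235.

[FT] A. Frank and É. Tardos, *Generalized polymatroids and submodular flows*, Math. Programming, 42 (1988), pp. 489–563.

[GLS] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[GMS] M. Grötschel, C. L. Monma, and M. Stoer, *Facets for polyhedra arising in the design of communication networks with low-connectivity constraints*, SIAM J. Optim., 2 (1992), pp. 474–504.

[GR] M. X. Goemans and V. S. Ramakrishnan, *Minimizing submodular functions over families of sets*, Combinatorica, 15 (1995), pp. 499–513.

[KM1] H. Kerivin and A. R. Mahjoub, *Separation of partition inequalities for the (1,2)-survivable network design problem*, Oper. Res. Lett., 30 (2002), pp. 265–268.

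[KM2] H. Kerivin and A. R. Mahjoub, *Design of survivable networks: A survey*, Networks, 46 (2005), pp. 1–21.

[M] A. R. Mahjoub, *Two-edge connected spanning subgraphs and polyhedra*, Math. Programming, 64 (1994), pp. 199–208.

[MP] A. R. Mahjoub and P. Pesneau, *On the Steiner 2-edge connected subgraph polytope*, RAIRO Oper. Res., 42 (2008), pp. 259–283.

[PR] M. W. Padberg and M. R. Rao, *Odd minimum cut-sets and b-matchings*, Math. Oper. Res., 7 (1982), pp. 67–80.

[S] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, Berlin, 2003.

[VN] D. Vandenbussche and G. L. Nemhauser, *The 2-edge-connected subgraph polyhedron*, J. Comb. Optim., 9 (2005), pp. 357–379.

[W] X. Wu, Master's thesis, University of Ottawa, 1994, doi:10.20381/ruor-8034.
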